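# Quadratic versus Linear Gating Mixture of Experts: The Exact Number of Experts Behind Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akbarian, Nguyen, Han and Ho showed that a row of self-attention is a mixture of experts (MoE) with a quadratic gate, and they left the expressive power of such gates open. We measure that power by the number of ordinary, linearly gated experts needed to approximate the same function on Gaussian inputs. We determine this number up to a factor $1+o(1)$ in the exponent. For a non-degenerate quadratic gate of large rank with matrices $A_1,\dots,A_K$, the threshold is $e^{\kappa}$, where
$$\kappa=\max_i\,\min\{\operatorname{tr}B:\ B\succeq A_i-A_j\text{ for all }j\}.$$
With $e^{(1+\delta)\kappa}$ experts the error is exponentially small. With $e^{(1-\delta)\kappa}$ experts it is bounded away from zero, for arbitrary gating weights and arbitrary narrow Lipschitz experts of bounded mean square. For an attention row with $L$ keys and query–key matrix $M$, we find $\kappa=(L-1)L^{-1/2}\|M\|_*$. We also characterize the functions of block norms that linear gates can express on this scale, and we show that Top-$k$ linear routing has no finite threshold on it.

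## 1 Introduction

A mixture of experts [2] averages several predictors with input-dependent softmax weights. In the classical model and in its sparse descendants [3], the scores inside the softmax are affine in the input. Quadratic scores go back to [4]. They gained new relevance when Akbarian et al. [1] observed that each row of self-attention is an MoE whose scores are quadratic forms in the concatenated tokens.

That work derives estimation rates within the quadratic model and reports that quadratic gates outperform linear gates in language modeling. It names the expressive power of quadratic gating as an open direction.

Linear gating MoE is already a universal approximator [5], so the question is quantitative: *how many linearly gated experts is a given quadratic gate worth?* Existing comparisons show that nonlinear gates fit curved partitions better [6] or save a layer in certain constructions [7]. The closest high-dimensional result we know is geometric. Approximating the Euclidean ball in Gaussian measure takes $\exp(\Theta(\sqrt d))$ halfspaces [9]. That theorem concerns a single polytope and leaves the constant in the exponent undetermined. An MoE is much more flexible, since it can average many experts and let their signed outputs cancel.

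**Contributions.** We answer the question with a sharp constant.

**1. An exact threshold.** We attach to each quadratic gate the value $\kappa$ of a semidefinite program. The best error of a linear gating MoE drops from a constant to an exponentially small quantity as the logarithm of its number of experts crosses $\kappa$ (Theorem 3.2). The lower bound concerns the regression function itself. The fitted experts need not resemble the true ones, and the gating weights are unrestricted.

**2. The price of self-attention.** We solve the program for an attention row (Table 1). The answer is the same for linear values and for the active-attention of [1] (Corollary 3.3).

**3. The limits of linear gating.** Among functions of block norms, linear gates with $\exp(\theta\sqrt r)$ experts express exactly an explicit family of continuous quadratic gating mixtures (Theorem 3.4). Here $r$ is the block dimension. Under Top-$k$ routing, no value of $\theta$ suffices to recover a non-degenerate quadratic gate of rank $r$ (Theorem 3.5).

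*Table 1: The threshold $\kappa$ for the logarithm of the number of linearly gated experts.*

| Target gate | $\kappa$ |
|---|---|
| Two experts | $\max\{\operatorname{tr}(A_1-A_2)_+,\ \operatorname{tr}(A_2-A_1)_+\}$ |
| Diagonal matrices | $\max_i\sum_t\big(A_{i,tt}-\min_jA_{j,tt}\big)$ |
| Attention row with $L$ keys | $(L-1)L^{-1/2}\lVert M\rVert_*$ |
| The same, with orthonormal query and key projections of dimension $d_k$ | $(L-1)\sqrt{d_k/L}$ |

**Organization.** Section 2 introduces the models and the quantity $\kappa$. Section 3 states the results and their practical implications. Section 4 covers related work, and Section 5 discusses limitations. The main proofs are in the Supplement.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. For a matrix, $\|A\|_F$ and $\|A\|_*$ are the Frobenius and nuclear norms. For symmetric matrices, $A_+$ is the positive part and $\langle A,B\rangle=\operatorname{tr}(AB)$. The input $X$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$, and $\|f\|$ is the $L^2(\gamma)$ norm of a function. Finally,
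$$\Sigma_\theta=\Big\{w\in\mathbb R^n:\ w_l\ge0\text{ for all }l,\ \sum_lw_l\le\theta\Big\}.$$

## 2 Preliminaries

### 2.1 Quadratic and Linear Gating MoE

The target is a quadratic gating MoE with $K\ge2$ experts:
$$f_*=\sum_{j=1}^Kp_j\,\mathcal E_j^*,\qquad p_j=\frac{e^{q_j}}{\sum_ie^{q_i}},\qquad q_j(x)=x^\top A_jx+b_j^\top x+c_j, \tag{1}$$
with each $A_j$ symmetric. This is the polynomial gate of [1], and $b_j=0$ gives their monomial gate.

Let $\mathcal H(m,R)$ be the set of $R$-Lipschitz functions $\mathcal E$ such that $\mathcal E(x)=\mathcal E(Px)$ for some orthogonal projection $P$ of rank at most $m$. The projection may depend on $\mathcal E$. This class contains every $R$-Lipschitz network, of any depth, whose first layer has at most $m$ neurons.

Let $\mathcal M(N,m,R)$ be the set of linear gating MoE models with at most $N$ experts,
$$f=\sum_{a}g_a\,\mathcal E_a,\qquad g_a(x)=\frac{\exp(\beta_a^\top x+\beta_{0a})}{\sum_{a'}\exp(\beta_{a'}^\top x+\beta_{0a'})}, \tag{2}$$
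that satisfy
$$\mathcal E_a\in\mathcal H(m,R)\ \text{ for all }a,\qquad \mathbb E\sum_ag_a(X)\,\mathcal E_a(X)^2\le R^2. \tag{3}$$
The second condition holds in particular when the experts are bounded by $R$. No restriction is placed on $\beta_a$ or $\beta_{0a}$.

Our main example has $x=(x_0,x_1,\dots,x_L)$, where the query token $x_0$ attends to $L\ge2$ other tokens:
$$f_*(x)=\sum_{j=1}^L\frac{\exp(x_0^\top Mx_j)}{\sum_{i=1}^L\exp(x_0^\top Mx_i)}\,\varphi(v^\top x_j),\qquad M=\frac{W_qW_k^\top}{\sqrt{d_k}}. \tag{4}$$
With $\varphi(t)=t$ this is an output coordinate of standard attention. A nonlinear $\varphi$ gives active-attention. The approximating model (2) sees all the tokens.

### 2.2 The Gating Exponent

We define
$$\kappa_i=\min\{\operatorname{tr}B:\ B\succeq A_i-A_j\ \text{ for all }j\in[K]\},\qquad \kappa=\max_i\kappa_i. \tag{5}$$
Substituting $B=A_i+S$ shows that a single matrix $S$ is optimal for every $i$. It is the matrix of least trace for which all the scores $q_j(x)+x^\top Sx$ are convex. Adding this common term does not change the gate.

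The program is strictly feasible, so semidefinite duality gives
$$\kappa_i=\max\Big\{\sum_j\langle\Pi_j,A_i-A_j\rangle:\ \Pi_j\succeq0,\ \sum_j\Pi_j=I\Big\}. \tag{6}$$

**Proposition 2.1.** *The values of $\kappa$ in Table 1 are correct.*

*Proof.* Let $K=2$ and $i=1$. The matrix $B=(A_1-A_2)_+$ is feasible in (5). It is matched in (6) by taking $\Pi_2$ to be the projection onto its range. The case $i=2$ is symmetric. For diagonal matrices, the diagonal part of a feasible $B$ is feasible, and the problem separates over coordinates.

For (4), we rotate the query and the keys so that $M$ is diagonal and nonnegative. Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Then $A_j=a_j\otimes M$ with $a_j=\frac12(e_0e_j^\top+e_je_0^\top)$. Let $\bar a$ and $\bar e$ be the averages of $a_j$ and $e_j$ over $j\in[L]$, and put $u_j=e_j-\bar e$. Then $|u_j|^2=1-1/L$, and $Q=\sum_ju_ju_j^\top$ is a projection of rank $L-1$.

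For the upper bound, take
$$s=-\bar a+\frac{L-1}{2\sqrt L}\,e_0e_0^\top+\frac1{2\sqrt L}\,Q.$$
The span of $e_0$ and $u_j$ is invariant under $a_j+s$, which has positive trace and zero determinant there. On the orthogonal complement, $a_j+s$ equals $Q/(2\sqrt L)$. Hence $S=s\otimes M$ is feasible, and $\operatorname{tr}(A_i+S)=(L-1)L^{-1/2}\|M\|_*$.

For the lower bound, put $z_j=e_0/\sqrt L-u_j$. Then $\sum_jz_jz_j^\top=e_0e_0^\top+Q\preceq I$. Every feasible $B$ is positive semidefinite, so
$$\operatorname{tr}B\ge\sum_j\langle z_jz_j^\top\otimes I,\,A_i-A_j\rangle=-\|M\|_*\sum_jz_j^\top a_jz_j=\frac{L-1}{\sqrt L}\|M\|_*.$$
If $W_q$ and $W_k$ have orthonormal columns, then $\|M\|_*=\sqrt{d_k}$. ∎

## 3 Expressive Power of Quadratic Gating MoE

### 3.1 Dense Linear Gate

We begin with a construction that needs no assumptions.

**Proposition 3.1.** *For every quadratic gate and every $t>0$, there is a linear softmax gate whose experts are divided into groups $\mathcal V_1,\dots,\mathcal V_K$ with*
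$$\log|\mathcal V_j|\le\kappa_j+3\sqrt{\kappa_jt}+4t,\qquad \mathbb E\sum_j\Big|\sum_{a\in\mathcal V_j}g_a(X)-p_j(X)\Big|\le8Ke^{-t}.$$

The proof is in Appendix A.1. Giving every member of $\mathcal V_j$ the expert $\mathcal E_j^*$ yields an approximation of $f_*$. Our main theorem says that no other choice of gate and experts improves its exponent.

**Assumptions.** For an integer $r$ and a constant $R\ge1$, we assume the following.

*(A.1) Each $A_j$ has rank at most $r$, and $\|q_j\|\le R$.*

*(A.2) Whenever $\sum_j\lambda_j=0$, we have $\|\sum_j\lambda_jA_j\|_*\ge|\lambda|\sqrt r/R$.*

*(A.3) Each $\mathcal E_j^*$ lies in $\mathcal H(m,R)$. Moreover, $\sum_j\|\mathcal E_j^*\|^2\le R^2$ and $\max_{i,j}\|\mathcal E_i^*-\mathcal E_j^*\|\ge1/R$.*

Assumption (A.1) keeps the scores of order one, as the factor $1/\sqrt{d_k}$ does in attention. Assumption (A.2) says that the matrices are affinely independent and make real use of their rank. Assumption (A.3) ensures that the gate affects the output.

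Since $\operatorname{Var}q_j(X)=2\|A_j\|_F^2+|b_j|^2$, we have $\|A_j\|_*\le R\sqrt r$. Also $\max_j\operatorname{tr}(A_i-A_j)_+\le\kappa_i\le\sum_j\operatorname{tr}(A_i-A_j)_+$. Therefore
$$\frac{\sqrt r}{2R}\le\kappa\le2KR\sqrt r. \tag{7}$$

**Theorem 3.2 (Exact threshold).** *Fix $K\ge2$, $R\ge1$ and $\delta\in(0,1)$. There is $\varepsilon>0$ such that the following hold for all $r\ge1/\varepsilon$, all $m\le\varepsilon r$, every dimension $d$, and every $f_*$ satisfying (A.1)–(A.3).*

*(i) Some $f\in\mathcal M(e^{(1+\delta)\kappa},m,R)$ has $\|f-f_*\|\le3K^2R\,e^{-\delta^2\kappa/256}$.*

*(ii) Every $f\in\mathcal M(e^{(1-\delta)\kappa},m,R)$ has $\|f-f_*\|\ge\varepsilon$.*

The proof is in Appendix A.4. The difficulty in (ii) is that the gating weights may be arbitrarily large, so the number of experts does not obviously limit how fast $f$ can vary.

We handle this by sampling several experts from the gate at the same input, and then moving the input slightly toward its posterior mean given those samples. For a suitable number of samples, the slope of a fresh expert's score along this path is approximately twice the information that the expert's index carries about the input (Lemma A.1). That information lies essentially between $0$ and $\log N$, whatever the weights are.

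Along the path, $f$ therefore becomes a ratio of Laplace transforms of measures on a simplex. A divisibility argument shows that this simplex must contain a translate of the exponents of the true gate. That containment is the dual program (6).

**Corollary 3.3 (Attention).** *Fix $L\ge2$, $C\ge1$, $\delta\in(0,1)$ and a non-constant Lipschitz function $\varphi$. For every sufficiently large $R$ there is $\varepsilon>0$ with the following property. Suppose that*
$$d_k\ge1/\varepsilon,\quad 1\le m\le\varepsilon d_k,\quad |v|=1,\quad \|M\|_F\le C,\quad \|M\|_*\ge\sqrt{d_k}/C.$$
*Then both conclusions of Theorem 3.2 hold for the function (4), with $K=L$ and $\kappa=(L-1)L^{-1/2}\|M\|_*$.*

*Proof.* Take $r=2d_k$. We have $\|q_j\|=\|M\|_F$ and $\|\sum_j\lambda_jA_j\|_*=|\lambda|\,\|M\|_*$. Also $\|\mathcal E_1^*-\mathcal E_2^*\|^2=2\operatorname{Var}\varphi(Z)>0$ for a standard normal $Z$. Apply Theorem 3.2 and Proposition 2.1. ∎

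**The diagonal term.** Suppose that the query also attends to itself, with score matrix $A_0$, and that $|\operatorname{tr}M|\le C$. The assumptions still hold. For (A.2), note that deleting the diagonal blocks of a $2\times2$ block matrix does not increase its nuclear norm. The extra constraint cannot decrease $\kappa$. The matrix $s\otimes M+(\bar a\otimes M-A_0)_+$ is a feasible $S$, so $\kappa$ increases by at most $3\|M\|_*$. The threshold is then $(\sqrt L+O(1))\|M\|_*$.

### 3.2 What Linear Gates Can Express

The same argument identifies all the functions of block norms that linear gates can reach on this scale. Let $x=(x_1,\dots,x_n)$ with $x_l\in\mathbb R^r$, and put $u_l(x)=(|x_l|^2-r)/\sqrt r$.

**Theorem 3.4.** *Fix $n$, $\theta>0$ and $R\ge1$, and let $F:\mathbb R^n\to\mathbb R$ be bounded and continuous. The following are equivalent.*

*(a) There are $f_r\in\mathcal M(N_r,m_r,R)$, with all experts bounded by $R$, such that $m_r=o(r)$, $\limsup_r r^{-1/2}\log N_r\le\theta$ and $\|f_r-F\circ u\|\to0$.*

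*(b) There are a probability measure $\mu$ on $\Sigma_\theta$ and a measurable function $\psi$ with $|\psi|\le R$ such that*
$$F(u)=\frac{\int\psi(w)\,e^{w^\top u}\,d\mu(w)}{\int e^{w^\top u}\,d\mu(w)}\qquad\text{for all }u\in\mathbb R^n.$$

The proof is in Appendix A.5. The function in (b) is a quadratic gating MoE with a continuum of constant experts. In this setting, quadratic gates are thus the only high-dimensional limits of linear gates with $\exp(O(\sqrt r))$ experts. In particular, every attainable $F$ is real analytic.

### 3.3 Sparse Linear Gate

A Top-$k_0$ linear gate keeps the $k_0$ largest affine scores, breaks ties by index, and applies the softmax to the scores it keeps.

**Theorem 3.5.** *Fix $K$, $R$, $k_0$ and any $\theta>0$. There is $\varepsilon>0$ such that the following holds for $r\ge1/\varepsilon$, $m\le\varepsilon r$ and every $f_*$ satisfying (A.1)–(A.3). Every Top-$k_0$ linear gating MoE $f$ that has at most $e^{\theta\sqrt r}$ experts and satisfies (3) has $\|f-f_*\|\ge\varepsilon$.*

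The proof is in Appendix A.6.

### 3.4 Practical Implications

**1. Gate rank can replace exponentially many experts.** The low-rank gates proposed in [1] use $O(rd)$ parameters per expert. By (7), a non-degenerate gate of rank $r$ is worth $\exp(\Theta(\sqrt r))$ linearly gated experts. Below the threshold, no estimator in the class (2)–(3) is consistent for $f_*$.

**2. Biases and value activations do not move the threshold.** The exponent does not involve $b_j$, $c_j$ or the experts. Under our assumptions, the monomial gate recommended in [1] is worth as many linearly gated experts as the polynomial gate with the same matrices.

**3. Dense averaging matters.** A dense linear gate reaches vanishing error at a finite multiple of $\sqrt r$ in the exponent. A gate that activates a bounded number of experts does not.

## 4 Related Work

**Expressive power of MoE.** Nguyen et al. [5] prove universal approximation for linear gates. Wang and E [7] study targets with manifold or compositional structure and argue for nonlinear routers. He et al. [6] compare linear and quadratic gates by how well they align with a given partition. Boix-Adsera and Rigollet [8] separate linearly routed models of different granularity. None of these works determines the number of linearly gated experts needed for a given quadratic gate.

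**Gaussian approximation by polytopes.** De, Nadimpalli and Servedio [9] obtain the order $\exp(\Theta(\sqrt d))$ for the number of halfspaces needed for the ball. They build on a construction of Nazarov and on convex influences. Gorodzha, Hoehner and Kur [10] study the corresponding question for vertices. The scale $\sqrt r$ in our results is the same phenomenon. The sharp constant, its dependence on the gate, and the treatment of soft signed mixtures are, to our knowledge, new.

**Approximating attention.** Performers [11] write an exponential kernel as an average of exponentials of linear forms, and our construction uses the same Gaussian identity. Amsel et al. [12] prove lower bounds for low-rank attention heads, and Opazo [13] does so for nonnegative kernel attention. Those are different approximating classes.

**Tools.** Proposition 3.1 is an application of soft covering [14, 15]. The programs (5) and (6) are those of minimum-error quantum hypothesis testing [16]. Trace minimization is also used to select difference-of-convex decompositions [17]. Conditioning on a well-chosen number of samples is inspired by pinning lemmas [18, 19]. The use of Ehrhard's inequality to study a convex function of a Gaussian vector appears in [20].

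## 5 Discussion

We have identified the exponential rate at which linearly gated experts can be exchanged for a quadratic gate, and we have evaluated it for attention.

**Limitations.** The results concern one layer and Gaussian inputs. The number of true experts, and hence the context length, is fixed while the rank grows. The constant $\varepsilon$ comes from a compactness argument and is not explicit.

The bound $R$ must be fixed before $\varepsilon$. If $\psi$ may be arbitrarily large, the functions in Theorem 3.4(b) are dense in Gaussian $L^2$ for every $\theta>0$. Some condition like (A.2) is also needed, because a factor of a product gate cancels when the experts ignore it.

**Future directions.** It would be valuable to find the optimal error below the threshold, to let the context length grow with the head dimension, and to determine the exponent for hierarchical gates.

---

# Supplement

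## A Proof of Theoretical Results

### A.1 Proof of Proposition 3.1

Let $S$ be optimal in Section 2.2. Fix $j$ and put $B=A_j+S$, so that $B\succeq0$ and $\operatorname{tr}B=\kappa_j$. Let $V=(2B)^{1/2}X+Z$, where $Z$ is an independent standard Gaussian vector. Let $\Lambda(x,v)$ be the conditional density of $V$ given $X=x$, divided by its marginal density. For each $v$, the function $\log\Lambda(x,v)+x^\top Bx$ is affine in $x$.

Let $\lambda_i$ be the eigenvalues of $B$. Diagonalizing shows that $\log\Lambda(X,V)$ has the law of
$$\tfrac12\log\det(I+2B)+\sum_i\varrho_iG_iG_i',\qquad \varrho_i^2=\frac{2\lambda_i}{1+2\lambda_i},$$
with independent standard normals $G_i,G_i'$. The first term is at most $\kappa_j$. For $0<c\le1/2$, the moment generating function of the sum at $c$ is
$$\prod_i(1-c^2\varrho_i^2)^{-1/2}\le e^{2c^2\kappa_j}.$$
Chernoff's bound with $c=\min\{1/2,\sqrt{t/(2\kappa_j)}\}$ gives
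$$\mathbb P(\log\Lambda(X,V)>\tau)\le e^{-t},\qquad \tau=\kappa_j+3\sqrt{\kappa_jt}+2t.$$

Draw $N_j=\lfloor e^{\tau+2t}\rfloor$ independent points $V_a$ from the marginal law of $V$, independently of $X$. Set $\chi_j(x)=N_j^{-1}\sum_a\Lambda(x,V_a)$, which has mean one for each $x$. Split $\Lambda$ at the level $e^\tau$. Bounding the large part by its mean and the small part by its variance gives
$$\mathbb E|\chi_j(X)-1|\le2e^{-t}+\sqrt{e^\tau/N_j}\le4e^{-t}.$$
Fix points $V_a$ that achieve this bound.

The function $\chi_j(x)\exp(q_j(x)+x^\top Sx)$ is a sum of $N_j$ exponentials of affine functions. We use these affine functions as the scores of the group $\mathcal V_j$. The total weight of the group is then $p_j\chi_j/\sum_ip_i\chi_i$, and
$$\sum_j\Big|\frac{p_j\chi_j}{\sum_ip_i\chi_i}-p_j\Big|\le2\sum_jp_j|\chi_j-1|.$$
Taking expectations completes the proof. ∎

### A.2 Slopes and Information

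Call a probability measure *strongly log-concave* if it has a log-concave density with respect to a standard Gaussian measure. We use three published results.

- **Brascamp–Lieb [21].** If $\nu$ is strongly log-concave, then $\operatorname{Var}_\nu\psi\le\mathbb E_\nu|\nabla\psi|^2$. In particular, its covariance is at most $I$.
- **Ehrhard [22].** Let $\Phi$ be the standard normal distribution function. Then $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets.
- **Varentropy [23].** If a real random variable $Z$ has a log-concave density $\rho$, then $\operatorname{Var}\log\rho(Z)\le1$.

Exponential tilts of a strongly log-concave $\nu$ are strongly log-concave. Hence the centered log-Laplace transform of $\nu$ at a point $z$ is at most $|z|^2/2$. The variational formula for relative entropy then gives, for any $\nu'$,
$$\mathrm{KL}(\nu'\,\|\,\nu)\ge\tfrac12|\operatorname{mean}(\nu')-\operatorname{mean}(\nu)|^2. \tag{8}$$
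In particular, if $Y$ is standard Gaussian and $J$ takes at most $N$ values, then
$$\big|\mathbb E[Y\mid J=a]\big|^2\le2\log\frac1{\mathbb P(J=a)},\qquad \mathbb E\big|\mathbb E[Y\mid J]\big|^2\le2\log N. \tag{9}$$

Now let $Y$ be standard Gaussian in $\mathbb R^D$, and let $g$ be a linear softmax gate with $N$ experts. Given $Y$, draw $J_1,J_2,\dots$ independently from $g(Y)$. For $k\ge1$, put
$$G=\prod_{i\le k}g_{J_i}^{1/k},\qquad \hat\beta=\frac1k\sum_{i\le k}\beta_{J_i}.$$
Each $g_a$ is log-concave. The law $\nu_k\propto G^k\gamma$ of $Y$ given $J_1,\dots,J_k$ is therefore strongly log-concave. Let $\bar Y_k$ be its mean. With $J=J_{k+1}$, define
$$W_k=(\beta_J-\hat\beta)^\top(Y-\bar Y_k),\qquad \iota_k=\log\frac{g_J(Y)}{\int g_J\,d\nu_k},\qquad \Xi_k=\log G(Y)-\int\log G\,d\nu_k.$$

**Lemma A.1.** *Let $v_N=1+\sqrt{1+2\log N}$. Then $\mathbb E|\Xi_k|\le v_N$. Moreover, there are numbers $\rho_k\ge0$ with*
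$$\mathbb E|W_k-2\iota_k|\le2v_N+\rho_k,\qquad \sum_{k\ge1}\frac{\rho_k}{k+1}\le2\log N.$$

*Proof.* **Step 1 - Fluctuations.** Fix $a$, and put $\phi=-\log g_a\ge0$ and $\pi_a=\mathbb Eg_a(Y)$. The function $\phi$ is convex, so $t\mapsto\Phi^{-1}(\gamma\{\phi\le t\})$ is concave by Ehrhard's inequality. Its generalized inverse $\tilde\phi$ is convex, and $\tilde\phi(Z)$ has the law of $\phi(Y)$ when $Z$ is standard normal.

Consequently, the law of $\phi(Y)$ given $J_1=a$ is the law of $\tilde\phi(z)$ under the density on $\mathbb R$ proportional to $e^{-\tilde\phi(z)-z^2/2}$. Under this density, the varentropy bound gives $\operatorname{Var}(\tilde\phi(z)+z^2/2)\le1$. The Brascamp–Lieb inequality and (8) give
$$\operatorname{Var}(z^2/2)\le\mathbb Ez^2\le1+2\log(1/\pi_a).$$
Averaging over $a$ and using the triangle inequality in $L^2$, we obtain
$$\mathbb E\operatorname{Var}\big(\log g_{J_1}(Y)\mid J_1\big)\le v_N^2.$$
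Further conditioning can only decrease an expected conditional variance. Put
$$H^+=\mathrm{KL}(\nu_{k+1}\|\nu_k),\qquad H^-=\mathrm{KL}(\nu_k\|\nu_{k+1}).$$
Since $H^+=\mathbb E[\iota_k\mid J_1,\dots,J_{k+1}]$, it follows that
$$\mathbb E|\Xi_k|\le v_N,\qquad \mathbb E|\iota_k-H^+|\le v_N. \tag{10}$$

**Step 2 - Two formulas for the slope.** The function $\log g_J-\log G$ is affine with gradient $\beta_J-\hat\beta$. Thus $W_k$ is its value at $Y$ minus its $\nu_k$-average. Also $H^-=\log\int g_J\,d\nu_k-\int\log g_J\,d\nu_k$. Therefore
$$W_k=\iota_k+H^--\Xi_k. \tag{11}$$

Let $\bar\beta(y)=\sum_ag_a(y)\beta_a$. The negative log-density of $\nu_k$ has gradient $y+k(\bar\beta(y)-\hat\beta)$. Integration by parts gives
$$\int(y-\bar Y_k)^\top\big(y+k(\bar\beta(y)-\hat\beta)\big)\,d\nu_k(y)=D.$$
Take expectations and use $\mathbb E|Y-\bar Y_k|^2=D-\mathbb E|\bar Y_k|^2$. Together with (11), this yields
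$$\mathbb E[H^++H^-]=\mathbb EW_k=\sigma_k,\qquad\text{where }\sigma_k=\mathbb E|\bar Y_k|^2/k.$$

**Step 3 - Telescoping.** By (8), both $H^+$ and $H^-$ are at least $\frac12|\bar Y_{k+1}-\bar Y_k|^2$. Hence
$$|H^+-H^-|\le H^++H^--|\bar Y_{k+1}-\bar Y_k|^2.$$
The sequence $\bar Y_k$ is a martingale, so the last square has expectation $(k+1)\sigma_{k+1}-k\sigma_k$. Thus
$$\rho_k:=\mathbb E|H^+-H^-|\le(k+1)(\sigma_k-\sigma_{k+1}).$$
Summing and using (9) gives $\sum_k\rho_k/(k+1)\le\sigma_1\le2\log N$. Finally, (11) reads
$$W_k-2\iota_k=(H^--H^+)-(\iota_k-H^+)-\Xi_k,$$
and (10) completes the proof. ∎

### A.3 Local Structure of Linear Gating MoE

We work along a sequence $r\to\infty$, with $n$, $K$ and $R$ fixed and $m=o(r)$. Let $Y=(Y_0,Y_1,\dots,Y_n)$ be standard Gaussian. The blocks $Y_1,\dots,Y_n$ have dimension $O(r)$, and $Y_0$ has any dimension.

Let $q_1,\dots,q_K$ be quadratic polynomials in $Y$ with $\|q_j\|=O(1)$ and matrices $A_j$. Suppose that, for $l\in[n]$, the trace of the $l$-th diagonal block of $A_j/\sqrt r$ converges to $\alpha_{jl}$. This defines vectors $\alpha_j\in\mathbb R^n$. Let $\mathcal E_j^*\in\mathcal H(m,R)$ satisfy $\|\mathcal E_j^*\|=O(1)$, and put
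$$\xi=\big((q_j(Y))_j,(\mathcal E_j^*(Y))_j\big)\in\mathbb R^{2K}.$$
We write $\mathcal C=\{s\in\mathbb R^n:0\le s_1\le\dots\le s_n\}$. For a measure $\mu$ on $\mathbb R^n$, we write $\hat\mu(s)=\int e^{-2s^\top w}\,d\mu(w)$.

**Proposition A.2.** *Let $\Psi:\mathbb R^{2K}\to\mathbb R$ be continuous. Let $f\in\mathcal M(N,m,R)$ satisfy $\limsup r^{-1/2}\log N\le\theta$ and $f(Y)-\Psi(\xi)=o_P(1)$. Let $\mathcal K$ be a compact set with $\liminf\mathbb P(\xi\in\mathcal K)>0$.*

*Then there are a point $(t,e)\in\mathcal K$, a probability measure $\mu$ on $\Sigma_\theta$ and a finite signed measure $\eta$ on $\Sigma_\theta$ such that*
$$\Psi\big((t_j-2s^\top\alpha_j)_j,\,e\big)=\frac{\hat\eta(s)}{\hat\mu(s)}\qquad\text{for all }s\in\mathcal C. \tag{12}$$
*If the experts of $f$ are bounded by $R$, then $|\eta|\le R\mu$.*

*Proof.* Put $h=r^{-1/2}$, and draw $J_1,J_2,\dots$ as in Appendix A.2. In Steps 1–3, both $k$ and $s\in\mathcal C$ are fixed, and $r$ is large enough that $hs_n<1$.

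**Step 1 - A path through the input.** For $0\le l\le n$, let
$$\mathcal F_l=\sigma(J_1,\dots,J_k,Y_0,\dots,Y_l),\qquad \bar Y^{(l)}=\mathbb E[Y\mid\mathcal F_l].$$
Given $Y_0,\dots,Y_l$, the remaining blocks are standard Gaussian and the scores are affine in them. So Lemma A.1 applies conditionally, and its bounds may be averaged. We denote the resulting quantities by $W^{(l)}$, $\iota^{(l)}$, $\Xi^{(l)}$ and $\rho_k^{(l)}$. All four vanish for $l=n$.

With $s_0=0$, define
$$Y^s=Y-h\sum_{l=1}^ns_l\big(\bar Y^{(l)}-\bar Y^{(l-1)}\big)=(1-hs_n)Y+h\sum_{l=0}^{n-1}(s_{l+1}-s_l)\bar Y^{(l)}. \tag{13}$$
This is a convex combination. The function $\log G$ is concave, and Jensen's inequality gives $\log G(\bar Y^{(l)})\ge\mathbb E[\log G(Y)\mid\mathcal F_l]$. Since $v_N=O(r^{1/4})$, we get
$$\log\frac{G(Y)}{G(Y^s)}\le h\sum_{l<n}(s_{l+1}-s_l)\,\Xi^{(l)}=o_P(1). \tag{14}$$

Let $\zeta_l$ be $\bar Y^{(l)}$ with blocks $0,\dots,l$ set to zero. Let $D_s$ be the matrix that multiplies block $l$ by $s_l$. Then
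$$\Delta:=Y^s-Y=-hD_sY+h\zeta,\qquad \zeta=\sum_{l<n}(s_{l+1}-s_l)\zeta_l.$$
By (9), $\mathbb E|\zeta_l|^2\le2k\log N=O(\sqrt r)$. Given $\mathcal F_l$, the variable $\zeta_l^\top Y$ has mean $|\zeta_l|^2$ and variance at most $|\zeta_l|^2$. Therefore
$$h|\zeta|=o_P(1),\qquad h\,\zeta^\top Y=O_P(1),\qquad|\Delta|=O_P(1). \tag{15}$$

**Step 2 - The path stays typical.** Fix the values of $J_1,\dots,J_k$. Block $l$ of $Y^s$ equals $(1-hs_l)Y_l$ plus a function of the earlier blocks. Thus $Y\mapsto Y^s$ is a triangular bijection that multiplies Lebesgue measure by $\det(I-hD_s)$. Put
$$\mathcal L=k\log\frac{G(Y)}{G(Y^s)}+\frac{|Y^s|^2-|Y|^2}2-\log\det(I-hD_s).$$
We have $Y^\top D_sY=\operatorname{tr}D_s+O_P(\sqrt r)$. By (15), the middle term is therefore $-h\operatorname{tr}D_s+O_P(1)$. The last term contributes $h\operatorname{tr}D_s+O(1)$. With (14), this shows that $\mathcal L$ is bounded above in probability.

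The joint density of $(J_1,\dots,J_k,Y)$ is $G^k$ times the Gaussian density, and the functions $G^k$ sum to one over all $k$-tuples. Changing variables for each tuple gives, for every Borel set $E$ and every $c$,
$$\mathbb P(Y^s\in E,\ \mathcal L\le c)\le e^c\gamma(E). \tag{16}$$
Hence any function of the input that is $o_P(1)$ or $O_P(1)$ at $Y$ has the same property at $Y^s$. This applies to the difference between $f$ and its target.

**Step 3 - Both functions along the path.** The norms $\|A_j\|_F$ and $|b_j|$ are bounded. Using (15), we find that $|A_jY|=O_P(1)$, $|A_j\Delta|=o_P(1)$ and $b_j^\top\Delta=o_P(1)$. Also $Y^\top A_jD_sY=\operatorname{tr}(A_jD_s)+O_P(1)$. Thus
$$q_j(Y^s)=q_j(Y)-2s^\top\alpha_j+o_P(1). \tag{17}$$

Let $P_a$ be the projection of the expert $\mathcal E_a$. Gaussian concentration and a union bound give
$$\max_a|P_aD_sY|=O_P(1+\sqrt m+\sqrt{\log N})=o_P(\sqrt r).$$
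The experts are Lipschitz, so
$$\max_a|\mathcal E_a(Y^s)-\mathcal E_a(Y)|=o_P(1), \tag{18}$$
and the same holds for the true experts.

Define slopes $w_a\in\mathbb R^n$ and two random measures by
$$w_{al}=\frac h2(\beta_a-\hat\beta)^\top\big(\bar Y^{(l)}-\bar Y^{(l-1)}\big),$$
$$\mu_r=\sum_ag_a(Y)\,\delta_{w_a},\qquad \eta_r=\sum_ag_a(Y)\,\mathcal E_a(Y)\,\delta_{w_a}.$$
By (13), $g_a(Y^s)/G(Y^s)=e^{-2s^\top w_a}g_a(Y)/G(Y)$. Summing over $a$ gives $\hat\mu_r(s)=G(Y)/G(Y^s)$, and hence
$$g_a(Y^s)=g_a(Y)\,e^{-2s^\top w_a}/\hat\mu_r(s).$$
Combining this with (14) and (16)–(18), we obtain
$$(\hat\mu_r(s)-1)_+=o_P(1),\qquad \frac{\hat\eta_r(s)}{\hat\mu_r(s)}-\Psi\big((q_j(Y)-2s^\top\alpha_j)_j,(\mathcal E_j^*(Y))_j\big)=o_P(1). \tag{19}$$

**Step 4 - The slopes lie in the simplex.** Statement (19) holds for each fixed $k$ and $s$. By a diagonal argument, there is a sequence $k_*(r)\to\infty$ such that it holds for every rational $s\in\mathcal C$ along any choice of $k=k(r)\le k_*(r)$.

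By Lemma A.1, we can choose $k\le k_*$ with
$$\sum_{l<n}\rho_k^{(l)}\le\frac{2n\log N}{\sum_{i\le k_*}1/(i+1)}=o(\sqrt r).$$
Let $J=J_{k+1}$ and $\pi_l(a)=\mathbb P(J=a\mid\mathcal F_l)$. For this choice of $k$,
$$w_{Jl}=\frac h2\big(W^{(l-1)}-W^{(l)}\big)=h\big(\iota^{(l-1)}-\iota^{(l)}\big)+o_P(1)=h\log\frac{\pi_l(J)}{\pi_{l-1}(J)}+o_P(1).$$
Now $\mathbb E[\pi_{l-1}(J)/\pi_l(J)]=1$ and $\mathbb E[1/\pi_0(J)]\le N$. Markov's inequality gives
$$w_{Jl}\ge-o_P(1),\qquad \sum_lw_{Jl}\le\theta+o_P(1).$$
The conditional law of $w_J$ given $\mathcal F_n$ is $\mu_r$. Therefore
$$\int\min\{1,\operatorname{dist}(w,\Sigma_\theta)\}\,d\mu_r(w)=o_P(1). \tag{20}$$

**Step 5 - Passing to the limit.** By (3), for a large constant $C$ the event
$$\Big\{\xi\in\mathcal K,\ \sum_ag_a(Y)\mathcal E_a(Y)^2\le C\Big\}$$
has probability bounded away from zero. For each large $r$ we choose an outcome in this event, in such a way that the countably many errors in (19) and (20) all tend to zero.

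The Cauchy–Schwarz inequality gives $|\eta_r|(E)\le\sqrt{C\mu_r(E)}$ for every $E$. Along a subsequence, therefore, $\xi\to(t,e)\in\mathcal K$, while $\mu_r\to\mu$ and $\eta_r\to\eta$ weakly. Both limits are supported on $\Sigma_\theta$.

Let $E$ be the complement of the unit neighborhood of $\Sigma_\theta$. For rational $s\in\mathcal C$, Hölder's inequality gives
$$\int_Ee^{-2s^\top w}\,d(\mu_r+|\eta_r|)\le(1+\sqrt C)\,\hat\mu_r(4s)^{1/4}\mu_r(E)^{1/4}\to0.$$
So the Laplace transforms converge. This proves (12) for rational $s$, and continuity extends it to all of $\mathcal C$. If the experts are bounded by $R$, the inequality $|\eta_r|\le R\mu_r$ passes to the limit. ∎

### A.4 Proof of Theorem 3.2

The following lemma shows that cancellation between experts cannot shrink the simplex.

**Lemma A.3.** *Let $\alpha_1,\dots,\alpha_K\in\mathbb R^n$ be affinely independent. Let $\omega_1,\dots,\omega_K$ be positive, and let $e_1,\dots,e_K$ be real numbers that are not all equal. Let $\mu$ be a probability measure and $\eta$ a finite signed measure, both supported on a compact convex set $\Sigma$. If*
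$$\eta*\sum_j\omega_j\delta_{\alpha_j}=\mu*\sum_j\omega_je_j\delta_{\alpha_j},$$
*then there is $z$ such that $z+\alpha_j\in\Sigma$ for every $j$.*

*Proof.* Translating all the $\alpha_j$, we may assume $\alpha_K=0$. For $\tau\in\mathbb R^{K-1}$, write $\tau\alpha=\sum_{j<K}\tau_j\alpha_j$. Let
$$\Omega=\{\tau\alpha:\tau\in[0,1)^{K-1}\}+\operatorname{span}(\alpha_1,\dots,\alpha_{K-1})^\perp.$$
The sets $\Omega+\tau\alpha$ with $\tau\in\mathbb Z^{K-1}$ partition $\mathbb R^n$, and only finitely many of them meet $\Sigma$.

Restrict $\mu$ and $\eta$ to these sets and translate the pieces back to $\Omega$. Let $\mu_\tau(x)$ and $\eta_\tau(x)$ be their densities with respect to a common finite measure. For almost every $x$, the convolution identity becomes an identity between Laurent polynomials in $T=(T_1,\dots,T_{K-1})$:
$$\Big(\sum_\tau\eta_\tau(x)T^\tau\Big)\Big(\omega_K+\sum_{j<K}\omega_jT_j\Big)=\Big(\sum_\tau\mu_\tau(x)T^\tau\Big)\Big(\omega_Ke_K+\sum_{j<K}\omega_je_jT_j\Big).$$
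For almost every $x$, we also have $\mu_\tau(x)=0$ whenever $x+\tau\alpha\notin\Sigma$. Fix such an $x$ for which $\mathsf M=\sum_\tau\mu_\tau(x)T^\tau$ is nonzero.

The polynomial $\mathsf D=\omega_K+\sum_{j<K}\omega_jT_j$ has degree one and is not a monomial, so it is prime in the Laurent ring. It could divide the last factor above only if that factor were a scalar multiple of $\mathsf D$. This is excluded because the $e_j$ are not all equal. Hence $\mathsf M=\mathsf D\,\mathsf Q$ with $\mathsf Q\ne0$.

The Newton polytope of a product is the Minkowski sum of the Newton polytopes of the factors. So the Newton polytope of $\mathsf M$ contains a translate of the standard simplex, which is the Newton polytope of $\mathsf D$. The map $\tau\mapsto x+\tau\alpha$ sends the Newton polytope of $\mathsf M$ into $\Sigma$, and the claim follows. ∎

**Upper bound.** The Gaussian Poincaré inequality applied to $(\mathcal E_j^*)^2$ gives $\mathbb E\,\mathcal E_j^*(X)^4\le5R^4$. Apply Proposition 3.1 with $t=\delta^2\kappa/64$, and give the members of $\mathcal V_j$ the expert $\mathcal E_j^*$. Condition (3) follows from (A.3).

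By (7), for large $r$ we have
$$\log N\le\log K+(1+7\delta/16)\kappa\le(1+\delta)\kappa.$$
The group weights and the $p_j$ lie in $[0,1]$, so the Cauchy–Schwarz inequality gives
$$\|f-f_*\|\le K(8Ke^{-t})^{1/4}\,5^{1/4}R\le3K^2Re^{-t/4}.$$

**Lower bound.** Suppose that (ii) fails for every $\varepsilon$. Then there is a sequence of instances with
$$r\to\infty,\qquad m=o(r),\qquad\|f-f_*\|\to0,\qquad\log N\le(1-\delta)\kappa.$$
By (7), we may assume that $\kappa/\sqrt r\to\kappa_\infty\in(0,\infty)$ and that $\kappa=\kappa_i$ for a fixed $i$. Put $\theta=(1-\delta)\kappa_\infty$.

**Step 1 - Choice of blocks.** Let $\mathcal S$ be the sum of the ranges of the $A_j$, so that $\dim\mathcal S\le Kr$. Let $P_{\mathcal S}$ be the projection onto it. Compress an optimal solution of (6) to $\mathcal S$ and multiply it by $1-\delta/2$. This gives $\Pi_1,\dots,\Pi_K\succeq0$ with
$$\sum_{l\le K}\Pi_l=(1-\delta/2)P_{\mathcal S},\qquad \sum_{l\le K}\langle\Pi_l,A_i-A_l\rangle=(1-\delta/2)\kappa. \tag{21}$$

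We use the remaining mass to record (A.2). Take a $1/(4KR^2)$-net of the unit sphere of $\{\lambda:\sum_j\lambda_j=0\}$, and let $n_0$ be its size. For each point $\lambda$ of the net, either the positive or the negative spectral projection of $\sum_j\lambda_jA_j$, which we call $Q_\lambda$, satisfies
$$\Big|\Big\langle Q_\lambda,\sum_j\lambda_jA_j\Big\rangle\Big|\ge\frac{\sqrt r}{2R}.$$
Append the matrices $\delta Q_\lambda/(2n_0)$ to the list. Then append one more positive semidefinite matrix so that $\sum_{l\le n}\Pi_l=P_{\mathcal S}$, where $n=K+n_0+1$.

Along a subsequence, $\langle\Pi_l,A_j\rangle/\sqrt r\to\alpha_{jl}$. Since $\|A_j\|_*\le R\sqrt r$, the choice of the net gives
$$\Big|\sum_j\lambda_j\alpha_j\Big|\ge\frac{\delta}{8Rn_0}$$
for every unit vector $\lambda$ with sum zero. Thus $\alpha_1,\dots,\alpha_K$ are affinely independent.

Take independent standard Gaussian vectors $Y_0\in\mathcal S^\perp$ and $Y_1,\dots,Y_n\in\mathcal S$. Then
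$$X=Y_0+\sum_{l\le n}\Pi_l^{1/2}Y_l$$
is standard Gaussian, and the map $Y\mapsto X$ has operator norm one. We regard all functions as functions of $Y$. This preserves their $L^2$ norms and the classes $\mathcal H$ and $\mathcal M$. The $l$-th diagonal block of the matrix of $q_j$ now has trace $\langle\Pi_l,A_j\rangle$. We are therefore in the setting of Appendix A.3.

**Step 2 - A non-degenerate point.** Let $\Psi(t,e)=\sum_je^{t_j}e_j/\sum_je^{t_j}$, so that $f_*=\Psi(\xi)$. For a constant $C$, put
$$\mathcal K=\Big\{(t,e):\ |t|+|e|\le C,\ \max_{j,j'}|e_j-e_{j'}|\ge\frac1{2R}\Big\}.$$
By (A.3), the fourth moment bound above and the Paley–Zygmund inequality, the second condition holds for $\xi$ with probability bounded below. Chebyshev's inequality then gives $\liminf\mathbb P(\xi\in\mathcal K)>0$ when $C$ is large.

**Step 3 - Conclusion.** Apply Proposition A.2 and clear the denominators in (12). Both sides are then Laplace transforms of compactly supported measures, and they agree on $\mathcal C$, which has nonempty interior. The two measures are therefore equal. This is the hypothesis of Lemma A.3, with $\omega_j=e^{t_j}$.

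Hence there is $z$ with $z+\alpha_j\in\Sigma_\theta$ for every $j$. In particular, $z_l\ge-\alpha_{ll}$ for $l\le K$. Using (21), we obtain
$$(1-\delta)\kappa_\infty=\theta\ge\sum_{l\le K}(z_l+\alpha_{il})\ge\sum_{l\le K}(\alpha_{il}-\alpha_{ll})=(1-\delta/2)\kappa_\infty.$$
This is a contradiction. ∎

### A.5 Proof of Theorem 3.4

**(a) implies (b).** Apply Proposition A.2 with $K=n$, $q_l=u_l$, $\mathcal E_l^*=0$ and $\Psi(t,e)=F(t)$. The vectors $\alpha_l$ are the standard basis vectors. For $T>0$, let $\mathcal K$ consist of the points $(t,0)$ with $|t-T(1,2,\dots,n)|\le1$. By the central limit theorem, $\liminf\mathbb P(\xi\in\mathcal K)>0$.

We obtain a point $t$ and measures $\mu$ and $\eta$. Multiply both measures by $e^{-w^\top t}$ and by a common normalizing constant. This gives a probability measure $\mu_T$ and a signed measure $\eta_T$ on $\Sigma_\theta$, with $|\eta_T|\le R\mu_T$, such that
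$$F(u)=\frac{\int e^{w^\top u}\,d\eta_T}{\int e^{w^\top u}\,d\mu_T}\qquad\text{for }u\in t-\mathcal C.$$
Every $u$ lies in $t-\mathcal C$ once $T$ is large. Take weak limits along a subsequence $T\to\infty$, and let $\psi$ be the density of the limit of $\eta_T$ with respect to the limit of $\mu_T$.

**(b) implies (a).** Partition $\Sigma_\theta$ into small cells. Move the mass of each cell to one of its points $w_j$, and replace $\psi$ by its average over the cell. The resulting functions are bounded by $R$ and converge to $F$ locally uniformly. The laws of $u(X)$ are tight, so the $L^2$ error is small uniformly in $r$.

Each of these functions is a quadratic gating MoE with scores $w_j^\top u(x)$ and constant experts. Its matrices are positive semidefinite with trace at most $\theta\sqrt r$, so $\kappa\le\theta\sqrt r$. Apply Proposition 3.1 with $t=r^{1/4}$, and refine the partition sufficiently slowly as $r\to\infty$. ∎

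### A.6 Proof of Theorem 3.5

Suppose that the theorem fails. Then there is a sequence of instances with $r\to\infty$, $m=o(r)$ and $\|f-f_*\|\to0$. Choose the blocks, $\Psi$ and $\mathcal K$ as in Steps 1 and 2 of Appendix A.4, with $\delta=1/2$.

Partition the input space according to two pieces of data:

- the ordered list of the selected experts;
- for each selected expert, the interval that contains the gap between its score and the largest score, among $[i/r,(i+1)/r)$ for $0\le i<r^2$, and $[r,\infty)$.

The cells are convex, and there are at most $(N(r^2+1))^{k_0}=e^{O(\sqrt r)}$ of them. Any two points $y,y'$ of the same cell satisfy $\sum_a|g_a(y)-g_a(y')|=O(1/r)$.

Define $Y^s$ by (13) with $k=1$, taking $J_1$ to be the cell of $Y$ and $G$ to be its indicator. Each $\bar Y^{(l)}$ is the mean of a probability measure on that convex cell, so it lies in the cell. Hence $Y^s$ lies in the cell too, and $G(Y^s)=G(Y)$.

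The conditional laws are again strongly log-concave, so the proofs of (15)–(18) apply unchanged. By (3), (16) and (18),
$$\sum_a\big(g_a(Y)+g_a(Y^s)\big)\mathcal E_a(Y)^2=O_P(1).$$
The Cauchy–Schwarz inequality and (18) now give $f(Y^s)-f(Y)=o_P(1)$. By (16), the same holds for $f_*$.

Choose outcomes with $\xi\in\mathcal K$ as in Step 5 of Appendix A.3, and use (17). We find $(t,e)\in\mathcal K$ such that, with $c=\Psi(t,e)$,
$$\sum_je^{t_j}(e_j-c)\,e^{-2s^\top\alpha_j}=0\qquad\text{for all }s\in\mathcal C.$$
The $\alpha_j$ are distinct, so these exponentials are linearly independent on $\mathcal C$. Thus every $e_j$ equals $c$, which contradicts the definition of $\mathcal K$. ∎
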